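# Two bounds on the size of codes, with an unbounded gain over sphere packing for non-binary codes of large even distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two upper bounds for arbitrary non-linear codes. The first implies Bound 𝒜 of Bellini, Guerrini and Sala and removes its systematic-embedding hypothesis. The second holds for $q\ge3$, even $d\ge d_0$ and $n\ge d$, where $d_0$ is a very large absolute constant. It divides the sphere-packing bound by $(\log\log\log d)^{1/4}$. For fixed $q$, and $n$ large in terms of $q$ and $d$, it beats Delsarte's linear programming bound, and Bound 𝒜 evaluated with that bound, by a factor tending to infinity with $d$.

## 1 Introduction

An upper bound on the size of a code may hold for linear codes, for systematic codes, or for all codes. The bounds in this paper are of the last kind, and concern the largest size $A_q(n,d)$ of a code of length $n$ and distance at least $d$.

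Litsyn and Laihonen [LL] bounded $A_q(n,d)$ in terms of $A_q(n-t,d-2r)$. Bellini, Guerrini and Sala [BGS] added a correction term, assuming that some optimal code contains a large systematic subcode. Their result is called Bound 𝒜. Kaipa [Kai] used optimal anticodes in place of balls. When $d$ is proportional to $n$, strong bounds come from Delsarte's linear program [Del] and related methods: see [BHL] and, for the advances of 2026, [AG, Bar].

Much less is known when $n$ is large compared with $d$. For fixed even $d$, puncturing followed by sphere packing gives
$$A_q(n,d)\le(1+o(1))\,\frac{q^{n-1}}{|B(d/2-1,n)|},\tag{1}$$
where $B(l,n)$ is a ball of radius $l$. Constructions are given in [YD, Yek]. For linear codes with $q\ge3$ and $d=4$, the cap set theorem [EG] improves (1) by a power of $n$, whereas Yekhanin [Yek] shows that non-linear codes admit no such saving. Related savings are known for Sidon sets avoiding a linear equation [CFSZ]. For unrestricted codes, we know of no published bound that improves (1) by a factor growing with $d$.

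We improve Bound 𝒜 in two ways.

- **Bound 𝒜′** (Theorem 4.2) needs no hypothesis on optimal codes and implies Bound 𝒜.
- **Bound 𝒞** (Theorem 4.3) is our main result. For $q\ge3$ and large even $d$, it replaces the additive correction in the case $d-2r=2$ of Bound 𝒜 by the factor $q/(\log\log\log d)^{1/4}$. Hence the packing density of non-binary codes of even distance $d$ tends to zero as $d\to\infty$, uniformly in the length.

Section 3 contains the auxiliary results, and Section 4 proves both bounds. Section 5 shows that for $q\ge3$ the linear programming bound cannot improve (1), even in combination with Bound 𝒜.

## 2 Preliminaries

Write $\mathbb F=\mathbb F_q$. Only its additive group is used, so our two bounds also hold when $q$ is not a prime power. A **code** is a non-empty subset of $\mathbb F^n$. We write $\mathrm d$ and $\mathrm w$ for Hamming distance and weight, and $e_i$ for the unit vectors. The set of vectors of weight at most $l$ in $\mathbb F^m$ is $B(l,m)$, and $v_i=\binom ni(q-1)^i$.

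An $(n,k,q)$ **systematic code** is a code that projects bijectively onto its first $k$ coordinates. Following [BGS], $C$ is **systematic-embedding** if it contains such a code with $k=\lfloor\log_q|C|\rfloor$.

**Definition 2.1.** $A_q(m,d;s)$ is the largest size of a code of distance at least $d$ contained in $B(s,m)$.

The balls of radius $d-1$ around the words of such a largest code cover $B(s,m)$. Therefore
$$A_q(m,d;s)\ge\max\left\{1,\ \frac{|B(s,m)|}{|B(d-1,m)|}\right\}.\tag{2}$$

Finite sets carry the uniform probability measure. We put $\langle u,v\rangle=\mathbb E[uv]$, without conjugation even for complex functions. The symbol $\|\cdot\|$ denotes the $L^2$ norm or the corresponding operator norm. Logarithms without a base are natural. In Sections 3 and 4 all implied constants are absolute.

## 3 First results on the neighbourhood of a code

Theorem 3.1 of [BGS] fills one hole in a code. One can fill many at once.

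**Theorem 3.1.** *Let $d\ge1$, let $y_1,\dots,y_N\in\mathbb F^m$, and let $s_1,\dots,s_N\ge0$ be integers with $\mathrm d(y_i,y_j)\ge d+s_i+s_j$ for $i\ne j$. Then $\sum_iA_q(m,d;s_i)\le A_q(m,d)$.*

*Proof.* In the ball of radius $s_i$ around $y_i$, place a code with $A_q(m,d;s_i)$ words and distance at least $d$. Words from different balls are at distance at least $d$. ∎

For the rest of this section, $q\ge3$, $r\ge256$, $n\ge r^{3/2}$, and $C\subseteq\mathbb F^n$ has distance at least $2r+2$. Let $D$ be the set of vectors at distance exactly $r$ from $C$, and put
$$\mu=\frac{|D|}{q^n}=\frac{|C|v_r}{q^n},\qquad \nu=\frac{1_D}{\mu},\qquad M=\sqrt{2/\mu},\qquad \xi=r^{-1/4}.$$
Then $\mathbb E\nu=1$, $\|\nu\|\le M$ and $\|\nu\|_\infty\le M^2$.

For $j\ge-1$, **level $j$** is the set $\Omega_j=\{(c,x):c\in C,\ \mathrm w(x)=r+j\}$. All levels used below are at most $r^{1/4}$. We need four operators.

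- $S$ acts on functions on $\mathbb F^n$ by averaging over the $n(q-1)$ neighbours.
- $R_j:L^2(\mathbb F^n)\to L^2(\Omega_j)$ is given by $R_ju(c,x)=u(c+x)$.
- $U_j:L^2(\Omega_{j+1})\to L^2(\Omega_j)$ averages over all ways of making one zero entry of $x$ non-zero. Its adjoint averages over all ways of making one non-zero entry zero.
- $N_j:L^2(\Omega_j)\to L^2(\Omega_j)$ averages over all ways of changing one non-zero entry of $x$ to a different non-zero value. This requires $q\ge3$.

The operators $S,U_j,N_j$ are contractions that send $1$ to $1$, and $S,N_j$ are self-adjoint. The operators $U_j,N_j$ come from the Terwilliger algebra, which was applied to non-binary codes in [GST]. The next lemma is a form of their standard commutation relations.

**Lemma 3.2.** *For $j\ge0$,*
$$U_jU_j^*=U_{j-1}^*U_{j-1}+O(1/r),\qquad N_jU_j=U_jN_{j+1}+O(1/r),$$
*and $U_j^*U_j$ commutes with $N_{j+1}$.*

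*Proof.* Put $w=r+j$. Let $X$ average over deleting one entry of the support and inserting one outside it. Let $Y$ average over giving one entry of the support a uniform non-zero value. Both are contractions, and
$$U_jU_j^*=\frac{wX+I}{w+1},\qquad U_{j-1}^*U_{j-1}=\frac{(n-w)X+Y}{n-w+1},\qquad U_jN_{j+1}=\frac{wN_j+I}{w+1}\,U_j .$$
This gives both estimates. By the last identity $U_j^*U_jN_{j+1}$ is self-adjoint, so its two self-adjoint factors commute. ∎

Define
$$Q_j(u,v)=\langle R_ju,N_jR_jv\rangle,\qquad L(g,u,v)=\mathbb E\,[\,g(y)\,u(y+\alpha e_i)\,v(y+\beta e_i)\,].$$
Here $y$ and $i$ are uniform, and $(\alpha,\beta)$ is a uniform pair of distinct non-zero elements. Both forms are symmetric in all their arguments.

**Lemma 3.3.** *For real functions $g,u,v,\psi$ on $\mathbb F^n$:*

1. *$\|R_j\|\le M$ for $j\ge0$.*
2. *$Q_j(u,v)=L(S^{j-1}\nu,u,v)+O(j\xi M\|u\|\|v\|_\infty)$ for $j\ge1$.*
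3. *$R_jS=U_jR_{j+1}+O(\xi M)$ for $j\ge0$.*
4. *$|Q_j(Su,v)|\le M^2\|u\|\big(\|Sv\|+O(\xi)\|v\|\big)$ for $j\ge1$.*
5. *If $\psi$ is supported on $D$, then $|L(g,\psi,\nu)|\le\xi M^2\|g\|_\infty\|\psi\|$.*

*Proof.* The map $(c,x)\mapsto c+x$ is injective on levels $0$ and $-1$. Hence
$$\|R_0\|^2=\frac1\mu,\qquad\|R_{-1}\|^2=\frac{v_r}{\mu v_{r-1}}\le\frac{(q-1)n}{r\mu}.\tag{3}$$

*Parts 1 and 2.* Let $j\ge1$. Choose $(c,x)\in\Omega_0$ and take $j-1$ random steps from $c+x$, reaching $y$. Output $y_1=y+\alpha e_i$ and $y_2=y+\beta e_i$, with $i,\alpha,\beta$ as above. Then $\mathbb E[u(y_1)v(y_2)]=L(S^{j-1}\nu,u,v)$, and $y_1$ has density $S^j\nu\le1/\mu$.

Let $\mathcal E$ be the event that the $j$ chosen coordinates are distinct and lie outside the support of $x$. It fails with probability $p\le j(r+j)/n\le2j\xi^2\le1/2$. Conditioned on $\mathcal E$, the mean of $u(y_1)^2$ is $\|R_ju\|^2$ and the mean of $u(y_1)v(y_2)$ is $Q_j(u,v)$. The first fact gives part 1. By the second fact and Cauchy–Schwarz, the error in part 2 is at most $(p+\sqrt p)M\|u\|\|v\|_\infty$.

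*Part 3.* With $w=r+j$, sorting the neighbours of $x$ by weight gives
$$R_jS=\Big(1-\frac wn\Big)U_jR_{j+1}+\frac{w(q-2)}{n(q-1)}N_jR_j+\frac{w}{n(q-1)}U_{j-1}^*R_{j-1}.$$
Now use $w/n\le2\xi^2$ and part 1, together with (3) when $j=0$.

*Part 4.* By part 3 and Lemma 3.2,
$$Q_j(Su,v)=\langle R_{j+1}u,\,N_{j+1}U_j^*R_jv\rangle+O(\xi M^2\|u\|\|v\|),$$
$$\|U_j^*R_jv\|\le\|U_{j-1}R_jv\|+O(r^{-1/2}M\|v\|)\le M\|Sv\|+O(\xi M\|v\|).$$

*Part 5.* Since $C$ has distance at least $2r+2$, adjacent points of $D$ have the same nearest codeword. So a point of $D$ has only $r(q-2)$ neighbours in $D$, and $S\nu\le r/(n\mu)$ on $D$. Finally, $|L(g,\psi,\nu)|\le\|g\|_\infty\langle|\psi|,S\nu\rangle$. ∎

The forms at different levels can be computed at one common level.

**Lemma 3.4.** *Let $1\le p\le\ell$ and $W=U_{\ell-1}^*U_{\ell-1}$. Up to errors $O(\ell^2\xi M^2\|u\|\|v\|)$,*
$$Q_{\ell-p}(S^pu,S^pv)=\langle W^pR_\ell u,N_\ell R_\ell v\rangle,\qquad\langle R_{\ell-p}S^pu,R_{\ell-p}S^pv\rangle=\langle W^pR_\ell u,R_\ell v\rangle .$$

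*Proof.* Put $V_p=U_{\ell-p}\cdots U_{\ell-1}$ and $W_j=U_{j-1}^*U_{j-1}$. Iterating Lemma 3.3(3) and Lemma 3.2 gives
$$R_{\ell-p}S^p=V_pR_\ell+O(p\xi M),\qquad N_{\ell-p}V_p=V_pN_\ell+O(p/r).$$
Lemma 3.2 also gives $W_jU_j=U_jW_{j+1}+O(1/r)$. Hence
$$V_{p+1}^*V_{p+1}=V_p^*W_{\ell-p}V_p=V_p^*V_pW+O(p/r).$$
By induction $V_p^*V_p=W^p+O(p^2/r)$, and both claims follow. ∎

The last lemma is classical Newton interpolation. It serves as a quantitative version of Carlson's uniqueness theorem.

**Lemma 3.5.** *Let $K\ge1$ be an integer and $0<\delta\le1/2$. There are real numbers $c_1,\dots,c_K$ with*
$$\sum_k|c_k|\le2^K,\qquad\Big|\sum_kc_kx^{k-1}\Big|\le K\quad(0\le x\le1),$$
*such that every entire function $b$ with $|b|\le1$ on the strip $0\le\operatorname{Re}z\le K+1$ satisfies*
$$b(\delta)=\sum_kc_kb(k)+O\big(K^{-\delta}\log(1/\delta)\big).$$

*Proof.* Let $\sum c_kb(k)$ be the value at $\delta$ of the polynomial of degree less than $K$ interpolating $b$ at $1,\dots,K$. Newton's formula gives
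$$\sum_kc_kx^{k-1}=\sum_{i=0}^{K-1}\binom{\delta-1}{i}(x-1)^i.$$
Since $|\binom{\delta-1}i|\le1$, the first two claims hold.

Put $\omega(z)=\prod_{k=1}^K(k-z)$. By the residue theorem, the interpolation error is
$$\frac1{2\pi i}\oint\frac{b(z)\,\omega(\delta)}{(z-\delta)\,\omega(z)}\,dz,$$
taken along the two boundary lines of the strip. We have $|\omega(\delta)|\le K!\,K^{-\delta}$. On both lines, with $y=\operatorname{Im}z$, we have $|\omega(z)|\ge K!\sqrt{1+y^2}$ and $|z-\delta|\ge\sqrt{\delta^2+y^2}$. Integrating gives the result. ∎

## 4 Two improvements of the Bellini–Guerrini–Sala bound

We first recall [BGS, Theorem 4.2], in the range where its right-hand side is defined.

**Theorem 4.1 (Bound 𝒜).** *Let $0\le r\le t\le n-d$ and $d-2r\ge1$. Suppose that $q^t\le A_q(n,d)$ and that some code attaining $A_q(n,d)$ is systematic-embedding. Then*
$$A_q(n,d)\le\frac{q^t}{|B(r,t)|}\left(A_q(n-t,d-2r)-\frac{|B(r,n-t)|}{|B(d-2r-1,n-t)|}+1\right).$$

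Our first bound combines the averaging argument of [LL] with Theorem 3.1.

**Theorem 4.2 (Bound 𝒜′).** *Let $0\le r\le t$ and $1\le d-2r\le n-t$. Then*
$$A_q(n,d)\le\frac{q^t\,A_q(n-t,d-2r)}{\sum_{i=0}^r\binom ti(q-1)^i\,A_q(n-t,d-2r;r-i)}.$$
*In particular, Theorem 4.1 holds without the systematic-embedding hypothesis.*

*Proof.* Let $C$ attain $A_q(n,d)$. Split each word as $c=(\tilde c,\bar c)$ with $\tilde c\in\mathbb F^t$. Fix $z\in\mathbb F^t$ and keep the words for which $s_c=r-\mathrm d(z,\tilde c)$ is non-negative. Any two of them satisfy $\mathrm d(\bar c,\bar c')\ge d-2r+s_c+s_{c'}$. By Theorem 3.1,
$$\sum_{c:\,s_c\ge0}A_q(n-t,d-2r;s_c)\le A_q(n-t,d-2r).$$
Summing over $z$ proves the bound.

Put $\Delta=A_q(n-t,d-2r;r)\ge1$. The denominator is at least $|B(r,t)|+\Delta-1$. So $|C|\ge q^t$ implies
$$|C|\,|B(r,t)|\le q^t\big(A_q(n-t,d-2r)-\Delta+1\big),$$
and (2) gives the inequality of Theorem 4.1. ∎

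When $d=2r+2$ we have $A_q(n-t,2)=q^{n-t-1}$, so the main term of Bound 𝒜 is $q^{n-1}/|B(r,t)|$. We now improve it by an unbounded factor.

**Theorem 4.3 (Bound 𝒞).** *There is an absolute constant $d_0$ such that, for all $q\ge3$, all even $d=2r+2\ge d_0$ and all $n\ge d$,*
$$A_q(n,d)\le\frac1{(\log\log\log d)^{1/4}}\cdot\frac{q^n}{|B(r,n)|}.$$

The idea is as follows. At level $0$, changing the value of one error always joins two points of $D$. At levels $1,2,\dots$ it almost never does. If $D$ is dense, a smoothed count of such pairs is a bounded analytic function of the level, and Lemma 3.5 makes these two facts incompatible. The smoothing uses an energy-increment argument, as in regularity lemmas [Gre]. The analytic family is bounded as in Stein's interpolation theorem [Ste].

*Proof.* Let $C$ have distance at least $d$, and put
$$\mu=|C|v_r/q^n,\qquad a=2(\log\log\log d)^{1/4}.$$
Since $v_{i+1}\ge2v_i$ for $i<r$, we have $|B(r,n)|\le2v_r$. It therefore suffices to prove $\mu<1/a$. Throughout, $o(1)$ refers to $r\to\infty$ and is uniform in $q,n,C$.

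*Step 1: short codes.* Suppose $n<r^{3/2}$. We use the Elias–Bassalygo argument. Put $s=\lfloor r^2/(4n)\rfloor\le r/8$ and $w=r+1+s$. Some translate of $C$ has $N\ge|C|v_w/q^n$ words of weight $w$. Their supports meet pairwise in at most $2w-d=2s$ positions. By Cauchy–Schwarz,
$$(Nw)^2/n\le Nw+2sN^2 .$$
As $2s\le w^2/(2n)$, this gives $N\le2n/w\le2\sqrt r$. Moreover $v_{i+1}\ge\frac32v_i$ for $r\le i\le r+s$. Hence $\mu\le2\sqrt r\,(2/3)^{\sqrt r/4}<1/a$ for large $r$.

From now on let $n\ge r^{3/2}$, and suppose for a contradiction that $\mu\ge1/a$. We use the notation of Section 3, so $M^2\le2a$.

*Step 2: choice of a scale.* For $0<\eta\le1$, let $E_\eta$ be the span of the eigenfunctions of $S$ whose eigenvalues have absolute value at least $\eta$. Let $\Pi_\eta$ be the orthogonal projection onto it. Put $J=\lceil a^{7/2}\rceil$ and $\eta_s=\exp(-a^{4s})$ for $0\le s\le J$. Let $u_s$ minimise
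$$\Phi(u)=\|u\|^2+a^4\|1-R_0u\|^2$$
over real $u\in E_{\eta_s}$. Since $\Phi(1)=1$,
$$\|u_s\|\le1,\qquad\|1-R_0u_s\|\le a^{-2}.\tag{4}$$
The spaces increase with $s$, so Pythagoras' theorem gives $\Phi(u_s)-\Phi(u_{s+1})\ge\|u_s-u_{s+1}\|^2$. We can thus fix $s<J$ such that $u=u_s$ and $u'=u_{s+1}$ satisfy
$$\|u-u'\|\le a^{-7/4}.\tag{5}$$
Write $\eta=\eta_s$ and $\eta'=\eta_{s+1}$. The first-order condition for $u'$ is
$$u'=\Pi_{\eta'}\psi,\qquad\text{where }\psi=a^4R_0^*(1-R_0u').\tag{6}$$
The function $\psi$ is supported on $D$, and $\|\psi\|\le a^2M$.

Now set
$$\lambda=a^{4s},\quad\delta=\frac1{a^2\lambda},\quad K=\lceil\exp(a^3\lambda)\rceil,\quad\ell=2K+2,\quad\eta''=4^{-K}\eta',\quad v=\Pi_{\eta''}\nu .$$
Thus $\eta=\exp(-\lambda)$ and $\eta'=\exp(-a^4\lambda)$. We have $\log\log K=O(J\log a)=o(\log\log\log r)$, so $K=(\log r)^{o(1)}$. Consequently $a$, $M$, $\ell$, $2^K$ and $(\eta'')^{-\ell}=\exp(O(K^2))$ are all $r^{o(1)}$.

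Call a quantity **negligible** if its absolute value is at most $r^{-1/4+o(1)}$. We write $\simeq$ for equality up to a negligible quantity.

*Step 3: complex levels.* Put $W=U_{\ell-1}^*U_{\ell-1}$ and $N=N_\ell$. These commute by Lemma 3.2. Define complex powers of a positive semidefinite operator spectrally, with every power equal to zero on its kernel. On the complexification of $E_{\eta''}$ define
$$T_z=W^{K+1-z}\,R_\ell\,(S^2)^{z-K-1}.$$
This family is entire in $z$, is bounded on vertical strips, and satisfies $T_z1=1$.

Let $f_1,f_2\in E_{\eta''}$ be real with norms at most $r^{o(1)}$, and let $k\in\{0,\dots,K\}$. Apply Lemma 3.4 to $S^{-p}f_1$ and $S^{-p}f_2$, with $p=\ell-2k$. It gives
$$\langle T_kf_1,NT_kf_2\rangle\simeq Q_{2k}(f_1,f_2),\qquad\|T_0f_1\|^2\simeq\|R_0f_1\|^2.\tag{7}$$
In particular $\|T_0\|\le2M$ for large $r$.

The identity $T_z=W^{-z}T_0(S^2)^z$ now shows that $\|T_z\|\le2M$ on the line $\operatorname{Re}z=0$. On the line $\operatorname{Re}z=K+1$, the definition gives $\|T_z\|\le M$. By the three-lines theorem,
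$$\|T_z\|\le2M\qquad(0\le\operatorname{Re}z\le K+1).\tag{8}$$
The same identity gives
$$\|T_zf\|\le2M\,\eta^{2\operatorname{Re}z}\,\|f\|\qquad(f\in E_\eta,\ \operatorname{Re}z\le0).\tag{9}$$

Consider the entire function
$$b(z)=\langle T_zu',NT_zv\rangle .$$
It satisfies $|b|\le4M^3$ on the strip in (8). We estimate $b(\delta)$ in two ways.

*Step 4: $b(\delta)\ge1-o(1)$.* By (5) and (8), replacing $u'$ by $u$ changes $b(\delta)$ by $O(M^3a^{-7/4})=o(1)$. Put
$$G(z)=T_{2z}(S^2)^{-z}u,\qquad v'=(S^2)^\delta v .$$
Because $W$ commutes with $N$,
$$\langle T_\delta u,NT_\delta v\rangle=\langle G(\delta),NT_0v'\rangle .$$

Since $u\in E_\eta$, inequalities (8) and (9) give $\|G(z)\|\le2M\exp(6)$ on the disc $|z|\le1/\lambda$. By Schwarz's lemma,
$$\|G(\delta)-G(0)\|=O(M\delta\lambda)=O(Ma^{-2}).$$
By (4) and (7),
$$\|G(0)-1\|=\|T_0(u-1)\|\le a^{-2}+r^{-1/8+o(1)}.$$
As $\|T_0v'\|\le2M^2$ and $M^3a^{-2}=o(1)$, we obtain $b(\delta)=\langle T_01,NT_0v'\rangle+o(1)$. Using (7) again,
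$$b(\delta)=Q_0(1,v')+o(1)=\langle\nu,(S^2)^\delta\Pi_{\eta''}\nu\rangle+o(1).$$
Every eigenspace of $S$ contributes a non-negative amount to the last inner product, and the constants contribute $1$. This proves the claim.

*Step 5: $b(\delta)=o(1)$.* We have $K^{-\delta}\le\exp(-a)$ and $\log(1/\delta)=O(a^4)$. So Lemma 3.5 and (7) give
$$b(\delta)=\sum_{k=1}^Kc_k\,Q_{2k}(u',v)+o(1).$$

We can write $u'=Sf$ with $\|f\|\le1/\eta'$, and we have $\|S(\nu-v)\|\le\eta''M$. By Lemma 3.3(4), $|Q_{2k}(u',\nu-v)|$ is at most $4^{-K}M^3$ plus a negligible term. Since $\sum|c_k|\le2^K$, replacing $v$ by $\nu$ costs $o(1)$. Lemma 3.3(2) then yields
$$b(\delta)=L(Sg,u',\nu)+o(1),\qquad\text{where }g=\sum_kc_kS^{2k-2}\nu .$$
By Lemma 3.5, $\|g\|\le KM$ and $\|g\|_\infty\le2^KM^2$.

Write $u'=\psi-h$. By (6), $\|h\|\le a^2M$ and $\|Sh\|\le\eta'a^2M$. Lemma 3.3(5) gives $L(Sg,\psi,\nu)\simeq0$. By the symmetry of $L$ and Lemma 3.3(2) with $j=1$,
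$$L(Sg,h,\nu)=L(\nu,h,Sg)\simeq Q_1(Sg,h).$$
By Lemma 3.3(4), up to a negligible term this has absolute value at most
$$M^2\cdot KM\cdot\eta'a^2M=O\big(a^4\exp((a^3-a^4)\lambda)\big)=o(1).$$

Steps 4 and 5 contradict each other once $r$ exceeds an absolute constant. Hence $\mu<1/a$. ∎

### 4.1 Systematic case

Applying Theorem 4.3 to a code with $q^k$ words gives the following.

**Corollary 4.4.** *Let $q\ge3$, $k\ge1$ and $d=2r+2\ge d_0$. Every $(n,k,q)$ systematic code of distance at least $d$ satisfies*
$$n-k\ge\log_q|B(r,n)|+\tfrac14\log_q(\log\log\log d).$$

For the same $r$ and $n\to\infty$, Bound ℬ of [BGS] gives $n-k\ge\log_q|B(r,k)|+1-o(1)$. The one extra check symbol is thus replaced by a number that tends to infinity with $d$.

## 5 Comparison with other upper bounds, remarks and conclusion

Let $P_i$ be the Krawtchouk polynomials for $\mathbb F^n$. Delsarte's bound $\mathrm{LP}_q(n,d)$ is the maximum of $\sum_iA_i$ over non-negative $A_0,\dots,A_n$ such that $A_0=1$, $A_i=0$ for $0<i<d$, and $\sum_iA_iP_j(i)\ge0$ for all $j$.

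We show that it does not improve (1). Feasible points were used to limit this program in [Sam], and quadrature rules underlie the bounds of [Lev].

**Proposition 5.1.** *For fixed $q\ge3$ and $r\ge0$, as $n\to\infty$,*
$$\mathrm{LP}_q(n,2r+2)\ge(1-o(1))\,\frac{q^{n-1}}{|B(r,n)|}.$$

*Proof.* The case $r=0$ follows from $A_q(n,2)=q^{n-1}$. Let $r\ge1$, put $s=q-1$, and fix $0<\theta<1$.

Let $H_i$ be the monic Hermite polynomials for the standard Gaussian measure, and let $h_i=H_i/\sqrt{i!}$. Mix the $r$-point and $(2r+1)$-point Gauss quadrature rules with weights $\theta$ and $1-\theta$. This gives at least $2r+1$ distinct nodes $x_l$, with weights $p_l^0>0$ summing to $1$, such that
$$\sum_lp_l^0h_i(x_l)=0\quad(0<i<2r),\qquad\sum_lp_l^0h_{2r}(x_l)=-\frac{\theta\,r!}{\sqrt{(2r)!}} .$$
The last equality holds because $H_{2r}-H_r^2$ has degree less than $2r$ and Gaussian mean $-r!$.

Let $j_l$ be an integer nearest to $(sn-x_l\sqrt{sn})/q$. By the classical Hermite limit, $P_i(j_l)/\sqrt{v_i}\to h_i(x_l)$ for fixed $i$. Put $Z=qv_r/\theta$. For unknowns $\gamma$ and $p_l$, set
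$$F_i=P_i(0)+\gamma P_i(n)+Z\sum_lp_lP_i(j_l)=v_i\big(1+\gamma(-1/s)^i\big)+Z\sum_lp_lP_i(j_l).$$
Consider the linear system
$$\sum_lp_l=1,\qquad\frac{F_i}{Z\sqrt{v_i}}=0\quad(1\le i\le2r),\qquad\frac{F_{2r+1}}{v_{2r+1}}=0 .$$
Its coefficients converge as $n\to\infty$. The limit system has full row rank and has the positive solution $p_l=p_l^0$, $\gamma=s^{2r+1}$. So for large $n$ the system has a positive solution converging to this one.

Now let $2r+2\le i\le n$. Then $1+\gamma(-1/s)^i\ge3/4-o(1)$, and $v_i\ge v_{2r+2}$ for large $n$. The identity $\sum_jv_jP_i(j)^2=q^nv_i$ gives $|P_i(j_l)|=O(n^{1/4}\sqrt{v_i})$. Hence $ZP_i(j_l)/v_i=O(n^{-3/4})$ uniformly in $i$, and $F_i>0$.

Since $\sum_iP_j(i)P_i(m)=q^n\delta_{jm}$, the numbers $A_i=F_i/F_0$ are feasible. Their sum is $q^n/(1+\gamma+Z)=(\theta-o(1))\,q^{n-1}/v_r$. Let $\theta\to1$. ∎

Fix $q\ge3$ and $d=2\rho+2$, and let $n\to\infty$. None of the following improves the right-hand side of (1).

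- **The Hamming, Singleton, Plotkin and Levenshtein bounds.** All are consequences of the linear program [Del, Lev].
- **The Johnson and Elias–Bassalygo bounds** [HP]. For these parameters their formulas give at least $(1-o(1))\,q^{n-1}/|B(\rho,n)|$.
- **Bound 𝒜 with any admissible $t$ and $r$**, when $A_q(n-t,d-2r)$ is estimated by the linear program or by a weaker bound. Indeed, $q^t\le A_q(n,d)$ forces $m=n-t\to\infty$, and the correction term is at most polynomial in $m$. Now apply Proposition 5.1 and the inequality $|B(r,t)|\,|B(\rho-r,m)|\le|B(\rho,n)|$.

For $d\ge d_0$, the ratio of Bound 𝒞 to each of these bounds is therefore at most
$$\frac{q+o(1)}{(\log\log\log d)^{1/4}}.$$

The gain is asymptotic. It appears only at enormous distances and changes no entry in the usual tables. Bound 𝒞 does not cover $q=2$, where $N_j$ does not exist, or odd $d$, where the proof of Lemma 3.3(5) fails.

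Bound 𝒜′ covers these cases and applies to small parameters. For example, with $q=2$, $n=23$, $d=7$, $t=12$ and $r=3$ it gives the exact value $4096$, while Bound 𝒜 with the same $t$ and $r$ gives $24891$.

We do not know whether $A_q(n,2r+2)=o(q^n/n^r)$ for fixed $q\ge3$ and fixed $r\ge1$.
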